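# A Short Proof of a Tight Performance-Loss Bound for State Abstraction in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

State abstraction turns a Markov decision process (MDP) into a partially observable MDP (POMDP) whose observations are the abstract states. Bai, Srivastava, and Russell proved that an optimal first action of this POMDP is nearly optimal in the original MDP, provided that states grouped together share a nearly optimal action. Their proof compares two search trees level by level. We give a proof that consists of one telescoping sum and one comparison of two policies, with no belief states and no error recurrence. It improves the bound by more than a factor of two: for horizon $H$, aggregation error $e$ and no discounting, $2He$ becomes $(H-1)e$. A four-state example shows that the improved bound is tight for every horizon and discount factor.

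## 1. Introduction

An agent that plans online in a *Markov decision process* (MDP) chooses each action by searching a tree of possible futures. When actions have many outcomes, the tree is too wide to search deeply. *State abstraction* narrows it by merging states into groups. Bai, Srivastava, and Russell (2016, 2017) model the resulting problem as a *partially observable MDP* (POMDP), in which the planner sees only the group that each future state belongs to.

Their main analytical result (Bai et al., 2017, Theorem 2) bounds the cost of planning in this way. Suppose that the states of each group share an action whose value is within $e$ of optimal. Then, with horizon $H$ and discount factor $\gamma$, an optimal first action of the POMDP loses at most $2e\sum_{d=1}^{H}\gamma^d$ in the original MDP.

In this paper, we prove this theorem by charging each action for the value it gives up in the original MDP. An optimal POMDP policy minimizes the expected total charge. Charges are nonnegative, so the charge for its first action is at most the expected total charge of any POMDP policy. The hypothesis supplies a policy whose total charge is small.

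Our contributions are: 1) a short, self-contained proof of the theorem, with the smaller bound $e\sum_{d=1}^{H-1}\gamma^d$; and 2) an example that attains this bound.

Section 2 fixes notation, and Section 3 discusses earlier work. Section 4 explains the approach, and Section 5 gives the proof. Section 6 presents the example, and Section 7 concludes.

## 2. Background

This section defines the two planning problems that the theorem compares.

### 2.1 MDPs

**Definition 1** (Markov Decision Process). *An MDP $M=\langle S,A,T,R,\gamma\rangle$ consists of finite sets $S$ of states and $A$ of actions, transition probabilities $T(s'\mid s,a)$, real rewards $R(s,a)$, and a discount factor $0<\gamma\le 1$.*

We call $M$ the *ground* MDP. Fix a current state $s_0$ and a planning horizon $H\ge1$. The optimal values at depth $d$ are given by $V_H=0$ and, for $0\le d<H$,

$$
Q_d(s,a)=R(s,a)+\gamma\sum_{s'\in S}T(s'\mid s,a)V_{d+1}(s'),
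\qquad
V_d(s)=\max_{a\in A}Q_d(s,a). \tag{1}
$$

As in the proof of Bai et al. (2017), the optimal action values at the root are $Q^*(s_0,a)=Q_0(s_0,a)$.

### 2.2 State Abstraction

**Definition 2** (Abstracted POMDP). *A state abstraction is a map $\varphi$ from $S$ onto a set $X$ of abstract states. The problem $\mathrm{POMDP}(M,\varphi)$ has the transitions, rewards and discount factor of $M$. The agent knows the initial state $s_0$, and at each depth $d\ge1$ it observes only $x_d=\varphi(s_d)$.*

The *history* at depth $d$ is $h_d=[a_0,x_1,\dots,a_{d-1},x_d]$, and $h_0$ is empty. An *abstract policy* $\pi$ assigns an action to each history of depth less than $H$. It generates a trajectory by $a_d=\pi(h_d)$ and $s_{d+1}\sim T(\cdot\mid s_d,a_d)$, and its expected return is

$$
J(\pi)=\mathbb E_\pi\left[\sum_{d=0}^{H-1}\gamma^dR(s_d,a_d)\right].
$$

There are finitely many abstract policies. The optimal value of an action at the root is the best return among those that begin with it:

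$$
Q^*(h_0,a)=\max\{J(\pi):\pi(h_0)=a\}. \tag{2}
$$

These are the values that the usual Bellman recursion over histories computes (Kaelbling, Littman, & Cassandra, 1998). We need only their definition.

## 3. Related Work

Hostetler, Fern, and Dietterich (2014, 2017) bounded the loss from state aggregation in tree search, and the shared-action criterion used here comes from their work. They also account for inaccurate weighting of the states within a group. That source of error is absent from the POMDP formulation, and we do not treat it.

The proof of Bai et al. (2017, Equations 20–27) is the simplest earlier proof of the theorem that we know. It attaches an error to every history, action and depth, comparing the POMDP action value with a belief-weighted average of ground action values. It expands both Bellman equations, aligns them using the Bayesian belief update, and bounds the effect of exchanging a maximum with an average. This yields a recurrence for the worst error at each depth. The solution is applied to two actions at the root, which produces the factor of two. The other two theorems of that paper concern the convergence of sampling algorithms. We neither use nor reprove them.

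The tools in our proof are known. Equation 6 below is a case of the *performance difference lemma* of Kakade and Langford (2002), in a form common in regret analysis (e.g., Simchowitz & Jamieson, 2019). It can also be read as potential-based reward shaping (Ng, Harada, & Russell, 1999), with the ground value function as the potential. We derive it in full. In work on state aggregation, Hutter (2014, Lemma 8) shows that a policy whose actions are all $e$-optimal has action values within $\gamma e/(1-\gamma)$ of optimal. This is the infinite-horizon counterpart of our estimate for the comparison policy.

It is also standard to bound a POMDP's value from above by the underlying MDP and from below by a fixed policy (Littman, Cassandra, & Kaelbling, 1995; Hauskrecht, 2000). Recently, Bozkurt, Mahajan, Nayyar, and Ouyang (2026) bounded the loss of POMDP policies built from MDP policies, under smoothness assumptions on costs and dynamics. Our contribution is to observe that these standard tools give the theorem of Bai et al. directly, with the best possible constant.

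## 4. The Main Approach

Define the *gap* of action $a$ in state $s$ at depth $d$ by

$$
\Delta_d(s,a)=V_d(s)-Q_d(s,a)\ge0, \tag{3}
$$

and the *total gap* of an abstract policy by

$$
L(\pi)=\mathbb E_\pi\left[\sum_{d=0}^{H-1}\gamma^d\Delta_d(s_d,a_d)\right]. \tag{4}
$$

Both the hypothesis and the conclusion of the theorem concern gaps. The hypothesis says that an agent who sees only abstract states can keep every gap small. The conclusion says that the first gap of an optimal abstract policy is small. To connect them, we show that $J(\pi)+L(\pi)$ is the same for all policies, so that maximizing return is the same as minimizing total gap. All expectations are over ground trajectories, so we never need to compute what the agent believes.

## 5. Theoretical Results

We first prove the performance-loss bound. We then show that the same calculation recovers the intermediate estimate of the original proof.

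### 5.1 Performance Loss with State Abstraction

**Definition 3** (Aggregation Error). *The abstraction $\varphi$ has aggregation error $e$ if, for every $x\in X$ and $0\le d<H$, there is an action $\mathring a_d(x)$ such that $\Delta_d(s,\mathring a_d(x))\le e$ whenever $\varphi(s)=x$.*

Definition 7 of Bai et al. (2017), read literally, asks for one action that serves all abstract states and depths. Their discussion suggests one action per abstract state. Either condition implies Definition 3, so the following theorem covers both readings.

**Theorem 1.** *Suppose that $\varphi$ has aggregation error $e$. Let $a^*$ be any action maximizing $Q^*(h_0,\cdot)$, and let $E(a^*)=\left|\max_{a\in A}Q^*(s_0,a)-Q^*(s_0,a^*)\right|$. Then*

$$
E(a^*)\le e\sum_{d=1}^{H-1}\gamma^d .
$$

*In particular, $E(a^*)\le 2He$ if $\gamma=1$, and $E(a^*)\le 2\gamma\frac{1-\gamma^H}{1-\gamma}e$ if $\gamma<1$.*

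*Proof.* Under any abstract policy $\pi$, the state $s_{d+1}$ is drawn from $T(\cdot\mid s_d,a_d)$. Equations 1 and 3 therefore give

$$
\mathbb E_\pi\big[\Delta_d(s_d,a_d)\big]
=\mathbb E_\pi\big[V_d(s_d)-\gamma V_{d+1}(s_{d+1})-R(s_d,a_d)\big]. \tag{5}
$$

Multiply by $\gamma^d$ and sum over $0\le d<H$. The value terms telescope and $V_H=0$, so

$$
L(\pi)=V_0(s_0)-J(\pi). \tag{6}
$$

By Equation 2, some abstract policy $\pi^*$ that begins with $a^*$ maximizes $J$, and hence minimizes $L$. Let $\sigma$ be the abstract policy that begins with an action maximizing $Q_0(s_0,\cdot)$ and plays $\mathring a_d(x_d)$ at each depth $d\ge1$. Then

$$
E(a^*)=\Delta_0(s_0,a^*)\;\le\;L(\pi^*)\;\le\;L(\sigma)\;\le\;e\sum_{d=1}^{H-1}\gamma^d. \tag{7}
$$

The first inequality holds because gaps are nonnegative, and the second because $\pi^*$ minimizes $L$. The third holds because the first gap of $\sigma$ is zero and each later gap is at most $e$. The last two bounds in the statement follow, since each equals $2e\sum_{d=1}^{H}\gamma^d$. □

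Equations 6 and 7 also show that the same bound holds for $V_0(s_0)-J(\pi^*)$, the loss from following the optimal abstract policy for all $H$ steps.

### 5.2 Action Values inside the Search Tree

The original proof bounds the error at every node of the abstract search tree. Theorem 1 does not need this estimate, but Equation 5 gives it in a sharper, one-sided form.

Let $h$ be a reachable history of depth $d<H$, and let $b(\cdot\mid h)$ be the distribution of $s_d$ given $h$. Let $Q_d(h,a)$ be the best expected return from depth $d$ onward among abstract policies that play $a$ at $h$.

**Corollary 1.** *If $\varphi$ has aggregation error $e$, then*

$$
0\;\le\;\sum_{s\in S}b(s\mid h)Q_d(s,a)-Q_d(h,a)\;\le\;e\sum_{j=1}^{H-d-1}\gamma^j .
$$

*Proof.* Start at depth $d$ with $s_d\sim b(\cdot\mid h)$ and $a_d=a$, and continue with an abstract policy $\pi$. Sum Equation 5 over depths $t=d,\dots,H-1$ with weights $\gamma^{t-d}$, and subtract the expected gap at depth $d$ from both sides. This gives

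$$
\sum_{s\in S}b(s\mid h)Q_d(s,a)-\mathbb E_\pi\left[\sum_{t=d}^{H-1}\gamma^{t-d}R(s_t,a_t)\right]
=\mathbb E_\pi\left[\sum_{t=d+1}^{H-1}\gamma^{t-d}\Delta_t(s_t,a_t)\right].
$$

The minimum of the left side over $\pi$ is the quantity to be bounded. The right side is always nonnegative, and it is at most $e\sum_{j=1}^{H-d-1}\gamma^j$ when $\pi$ plays $\mathring a_t(x_t)$ at each depth $t>d$. □

## 6. A Tight Example

If $H=1$ or $e=0$, the bound in Theorem 1 is zero. For the remaining cases we use a guessing problem in the style of the tiger problem (Kaelbling et al., 1998). Kandemir and Çelikok (2026, Appendix E.3) likewise use two merged, equally likely states with different best actions to bound the cost of abstraction from below.

**Theorem 2.** *Let $H\ge2$, $0<\gamma\le1$ and $e>0$, and put $B=e\sum_{d=1}^{H-1}\gamma^d$. For every $0\le\delta\le\gamma e$, there are a four-state MDP and an abstraction with aggregation error $e$ such that some maximizer $a^*$ of $Q^*(h_0,\cdot)$ has $E(a^*)=B-\delta$. If $\delta>0$, every maximizer has this error.*

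*Proof.* The states are $s_0,u_1,u_2,z$, and the abstraction merges only $u_1$ and $u_2$. The actions are *pass* and two guesses, $g_1$ and $g_2$.

| State | Action | Reward | Next state |
|---|---|---|---|
| $s_0$ | pass | $0$ | uniform on $\{u_1,u_2\}$ |
| $s_0$ | $g_1$ or $g_2$ | $\delta$ | $z$ |
| $u_i$ | pass | $0$ | uniform on $\{u_1,u_2\}$ |
| $u_i$ | $g_j$ | $e$ if $j=i$, otherwise $-e$ | uniform on $\{u_1,u_2\}$ |
| $z$ | any | $0$ | $z$ |

At every depth, passing has gap $0$ at $z$ and gap $e$ at each $u_i$. At $s_0$, passing has nonnegative value and guessing has value $\delta$, so passing has gap at most $\delta\le e$. Thus the aggregation error is $e$, even if one action must serve all states and depths.

An agent that sees the ground state can guess correctly at each $u_i$. Hence $Q^*(s_0,\text{pass})=B$, while $Q^*(s_0,g_j)=\delta\le B$.

After an initial pass in the POMDP, all observations are identical, so an abstract policy plays a fixed sequence of actions. Each later state is uniform on $\{u_1,u_2\}$, so each of these actions has expected reward zero. Hence $Q^*(h_0,\text{pass})=0$, while $Q^*(h_0,g_j)=\delta$. Both guesses therefore maximize $Q^*(h_0,\cdot)$ and have error $B-\delta$. They are the only maximizers when $\delta>0$. □

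Taking $\delta=0$ gives equality in Theorem 1. Taking $\delta$ small and positive shows that no tie-breaking rule can improve the bound.

## 7. Conclusion

An optimal policy of the abstracted POMDP minimizes the expected discounted sum of ground action gaps. Comparing it with the policy supplied by the aggregation hypothesis proves the performance-loss theorem of Bai et al., and the resulting bound $e\sum_{d=1}^{H-1}\gamma^d$ is the exact worst case. A natural next step is to apply the same comparison to policies built from options, where the task is to find a hierarchical policy with small total gap.
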